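# Super-node Reducibility Is Undecidable: Why Merging Variables Admits No Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A complicated causal graph can often be handled by merging variables into super-nodes and writing the causal effect as a formula in those super-nodes. Complete graphical criteria are now known for the back-door, front-door and napkin formulas. We ask whether any criterion can tell when *some* formula in the super-nodes exists, and prove that none can: the problem is undecidable. This holds for one cause and one effect, even when every super-node contains only two variables. It also holds when the number of super-nodes is bounded by a constant, and in that case no finite catalogue of formulas covers the reducible graphs. For a fixed number of causes and effects, the least number of super-nodes that suffices is uncomputable. The proofs rest on a new identification formula, the *telescoping front-door adjustment*, whose factors trace the run of a Turing machine.

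## 1 Introduction

When a mediator $M$ satisfies the front-door criterion (Pearl, 1995; Appendix A), the effect of $X$ on $Y$ is a reweighting of the observational density:

$$
p(y\mid do(x))=\int p(x',m,y)\,\frac{p(m\mid x)}{p(m\mid x')}\,dm\,dx'. \tag{1}
$$

Mao and Little (2025) bring large acyclic directed mixed graphs (ADMGs) within reach of (1) by merging some variables into super-nodes and omitting others. They seek a graphical condition equivalent to the validity of the resulting formula, and a terminating algorithm that finds the super-nodes. Nothing in this programme is specific to (1). Its general question is when an effect can be written in terms of super-nodes at all, by a formula that never looks inside them.

The merged graph does not answer this question. Consider the ADMG with edges

$$
X\to C^L\to M^L\to Y,\qquad Z^L\leftrightarrow M^L,
$$
$$
X\to C^R\leftrightarrow Z^R\to M^R\to Y,\qquad M^R\leftrightarrow X\leftrightarrow Y,
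$$

and merge each pair into $C$, $Z$ and $M$. The merged graph contains $X\to C$ and $X\leftrightarrow M\leftrightarrow Z\leftrightarrow C$, and the effect is not identifiable in it. Yet $M^L$ is a front-door mediator in the original graph, and its weight is

$$
\frac{p(m^L\mid x)}{p(m^L\mid x')}=\frac{\int p(c\mid x)\,p(m\mid c,x')\,dc}{\int p(c\mid x)\,p(z\mid c,x')\,p(m\mid z,x')\,dc\,dz}. \tag{2}
$$

The right side uses whole super-nodes only, and the contributions of the $R$-variables cancel. We show that such cancellations can be chained to carry out any computation.

Earlier work settles the question when either the formula or the available knowledge is restricted. For a fixed formula, Shpitser et al. (2010) characterize covariate adjustment. Wu and Robeva (2026) weaken the front-door criterion, Freni et al. (2026b) make it complete, and van der Zander et al. (2026) give fast algorithms. The napkin formula has also been characterized (arXiv:2612.42691), and Freni et al. (2026a) study how to verify a given formula. When only the merged graph is known, Anand et al. (2023) give a complete identification algorithm. Tikka et al. (2023) and Nykänen et al. (2026) give conditions under which merging preserves identifiability.

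The closest work in method concerns conditional independence. Its implication problem is undecidable (Kühne and Yashfe, 2022; Li, 2023), even for the independences of two Bayesian networks (Li, 2024). Like Li (2024), we divide constraints between two graphs. Those results use functional dependencies, which positivity excludes, and they do not produce an identification formula. Encoding word problems by triangles is in the spirit of Gurevich and Lewis (1982). Our reversible simulation uses ideas of Bennett (1973) and Morita and Harao (1989).

We treat the case in which the graph is known and the formula is free. If every super-node is a single variable, the ID algorithm (Shpitser and Pearl, 2006) decides the question in polynomial time. We prove that merging pairs already makes it undecidable.

## 2 Preliminaries

A *model* of an ADMG $\mathcal G$ has independent exogenous variables, one for each vertex and one for each bidirected edge. Every vertex is a function of its parents $\mathrm{pa}(v)$ and of the exogenous variables attached to it. Variables may be discrete, continuous or vector-valued. The observed law has a positive density $p$ with respect to a product measure, and identities between densities hold almost everywhere.

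We use one fact about linear Gaussian models. Suppose that an error covariance matrix $\Omega$ is close to the identity and vanishes between distinct vertices not joined by a bidirected edge. Then $\Omega$ arises in a model as above, because

$$
\Omega=D+\sum_{i<j}|\Omega_{ij}|\,(e_i\pm e_j)(e_i\pm e_j)^{\top} \tag{3}
$$

with $D$ positive and diagonal, where each sign is that of $\Omega_{ij}$.

Two disjoint sets are *inseparable* if no decidable set contains the first and avoids the second. We fix a Turing machine $\mathcal U$ whose accepted and rejected inputs are inseparable (Rogers, 1967, Chapter 7).

## 3 Super-node reducibility

### 3.1 Definitions and main results

**Definition 1 (Instance).** An *instance* consists of an ADMG, disjoint sets $\boldsymbol X$ and $\boldsymbol Y$ of causes and effects, and a *grouping*. A grouping is a family of disjoint non-empty sets of the other variables, called *super-nodes*. The remaining variables are *omitted*. A *node* is a super-node, a cause or an effect.

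**Definition 2 (Reducible and ambiguous instances).** A *formula* is a finite expression built from joint densities of sets of nodes by products, ratios and integrals over whole nodes. A node may occur in several copies, as $X$ does in (1).

- An instance is *reducible* if one formula equals $p(\boldsymbol y\mid do(\boldsymbol x))$ in every model.
- An instance is *ambiguous* if two linear Gaussian models have different effects, although their laws on the nodes coincide after permuting coordinates inside super-nodes.

Such permutations do not change the value of a formula, so no instance is both. An ambiguous instance also defeats formulas with subtraction or limits, and any other method that ignores how the value of a super-node is encoded.

**Theorem 1 (Undecidability of super-node reducibility).** *The reducible and the ambiguous instances are inseparable. This remains true for instances with one cause, one effect, no omitted variable and a variable satisfying the front-door criterion, under either of the following further restrictions:*

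*(a) every super-node has exactly two variables;*

*(b) there are at most $k_0$ super-nodes, where $k_0$ is an absolute constant.*

Hence every property that follows from reducibility and excludes ambiguity is undecidable. One example is identifiability when each super-node is recorded through an unknown invertible transformation.

There are only finitely many merged graphs with $k$ super-nodes. The same is not true of the formulas that are needed.

**Theorem 2 (No finite catalogue).** *For some $k$ there are infinitely many reducible instances, each with one cause, one effect and $k$ super-nodes, such that no formula is valid for two of them.*

Finally, we let the analyst choose what to merge and what to omit, as Mao and Little do.

**Theorem 3 (Free choice of super-nodes).** *Among ADMGs with $2k_0+1$ causes, $k_0+1$ effects and an identifiable joint effect, the following two properties are inseparable:*

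1. *some grouping with at most $k_0$ super-nodes is reducible;*
2. *every grouping with at most $k_0$ super-nodes is ambiguous.*

*In particular, the least number of super-nodes in which an identifiable effect can be written is not computable.*

The rest of this section turns a rewriting system into an instance. Section 4 supplies the rewriting systems and proves the three theorems.

### 3.2 Stack systems and their graphs

**Definition 3 (Stack system).** Take a finite set of *symbols*, each lying on the *left* side $L$ or the *right* side $R$. It contains a left symbol $C$ and right symbols $Z,M$. Some of the other symbols are *marked*.

Take also a set of *triangles*. These are triples $(u,v,w)$ of symbols with $u$ left and $w$ right. The *side* of a triangle is the side of its *middle* $v$. Its *base* is the end on that side, and its *tip* is the other end. One triangle is the *initial triangle* $(C,Z,M)$, and the others are *ordinary*.

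Each triangle contributes *links* from $u$ to $v$, from $v$ to $w$ and from $u$ to $w$. Two symbols are *linked* if there is a link between them in either direction. A symbol $b$ *feeds* $c$ if some ordinary triangle has middle $b$ and tip $c$. We require:

- **S1:** There are no loops and no two opposite links. No link enters $C$, and $M$ lies only in the initial triangle.
- **S2:** If an ordinary triangle has base $a$, middle $b$ and tip $c$, then no symbol other than $b$ that feeds $c$ is linked to $a$ or to $b$.
- **S3:** No symbol that feeds $C$ equals $Z$ or is linked to $Z$.

A *word* is a directed walk along links from $C$ to $M$. A *move* replaces consecutive symbols $uw$ by $uvw$, or conversely, for a triangle $(u,v,w)$. The *orbit* is the set of words reachable by moves from $\omega_0=(C,M)$.

No link goes from right to left. A word therefore consists of a left stack and a right stack whose tops meet, and each move pushes or pops one of them.

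**Lemma 1 (The orbit is a path).** *A word admits at most one move of each side. The orbit is a finite or infinite sequence $\omega_0,\omega_1,\dots$ whose moves alternate right, left, right, and so on.*

*Proof.* Fix a side, with top $a$, and let $c$ be the opposite top. Two different pushes would give two feeders of $c$ linked to $a$, against S2. Suppose that $b$ can be pushed and $a$ can be popped. If the pop is ordinary, then $a$ feeds $c$ and is linked to $b$, against S2. Otherwise $a=Z$ and $c=C$, against S3. Finally, $\omega_0$ has no left move by S1. ∎

**Definition 4 (The instance of a stack system).** For each $s\in\{L,R\}$, the *thread* $\mathcal H^s$ is an ADMG with one vertex $v^s$ for every symbol $v$, of either side. It has the edge $b\to c$ whenever $b$ lies on side $s$ and feeds $c$. In addition, $\mathcal H^L$ has $C\to M$ and $\mathcal H^R$ has $Z\to M$.

Distinct vertices $u,v$ of $\mathcal H^s$ are joined by a bidirected edge if some member of $\{u\}\cup\mathrm{pa}(u)$ equals or is linked to some member of $\{v\}\cup\mathrm{pa}(v)$. The following pairs are excepted:

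- **E1:** a vertex and one of its parents;
- **E2:** the base and tip of an ordinary triangle of side $s$;
- **E3:** in $\mathcal H^R$, the vertex $M$ and a member of $\{C\}\cup\mathrm{pa}(C)$.

The graph $\mathcal G$ consists of the two threads, two new vertices $X,Y$, and the edges

$$
X\to C^L,\quad X\to C^R,\quad M^L\to Y,\quad M^R\to Y,\quad X\leftrightarrow M^R,\quad X\leftrightarrow Y.
$$

Lastly, we delete all edges at $v^L$ for every marked $v$. The *pair grouping* has the super-nodes $\{v^L,v^R\}$.

Within a thread, a vertex with a child has no parent. The bases of the ordinary triangles of side $s$ also have no parent in $\mathcal H^s$.

The variable $M^L$ satisfies the front-door criterion. Indeed, the only directed path from $X$ to $Y$ is $X\to C^L\to M^L\to Y$. Every back-door path from $X$ to $M^L$ has the collider $Y$. Every back-door path from $M^L$ to $Y$ has the non-collider $X$.

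**Lemma 2 (Independences).** *In every model of $\mathcal G$, the two threads are independent given $X$, and $M^L\perp X\mid C^L$. For every triangle $(u,v,w)$ of side $s$, we have $u^s\perp w^s\mid v^s,X$.*

*Proof.* See Appendix B.1. ∎

### 3.3 Telescoping front-door adjustment

For a word $\omega=(v_0,\dots,v_d)$ define

$$
F_\omega(x,x',m)=\int p(\boldsymbol v_0\mid x)\prod_{j=1}^{d}p(\boldsymbol v_j\mid \boldsymbol v_{j-1},x')\;d\boldsymbol v_0\cdots d\boldsymbol v_{d-1}. \tag{4}
$$

Here $\boldsymbol v_j$ is a value of the super-node of $v_j$, and $\boldsymbol v_d=m$. Each occurrence of a symbol has its own integration variable. As a function of $m$, $F_\omega$ is a positive probability density.

**Proposition 1 (Telescoping front-door adjustment).** *Suppose that the word $\omega_j$ of the orbit contains a marked symbol, and let $N=\lceil j/2\rceil$. Then the pair grouping is reducible, with*

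$$
p(y\mid do(x))=\int p(x',m,y)\prod_{i=1}^{N}\frac{F_{\omega_{2i-2}}(x,x',m)}{F_{\omega_{2i-1}}(x,x',m)}\;dm\,dx'. \tag{5}
$$

*Proof.* The threads are independent given $X$. Hence $F_\omega=F^L_\omega F^R_\omega$, where $F^s_\omega$ is (4) evaluated in thread $s$. For a triangle $(u,v,w)$ of side $s$, Lemma 2 gives

$$
p(w^s\mid u^s,x')=\int p(v^s\mid u^s,x')\,p(w^s\mid v^s,x')\,dv^s .
$$

So a move of side $s$ leaves $F^s$ unchanged.

The move from $\omega_{2i-2}$ to $\omega_{2i-1}$ is a right move, so the $R$-factors cancel in each ratio of (5). The moves in between are left moves, so the $L$-factors telescope. The product is therefore $F^L_{\omega_0}/F^L_{\omega_{2N-1}}=F^L_{\omega_0}/F^L_{\omega_j}$.

The numerator is $p(m^L\mid x)$, because $M^L\perp X\mid C^L$. In the denominator, the step into a marked symbol $v$ has kernel $p(v^L\mid x')$, since $v^L$ is isolated. From that step on, the chain has the marginals $p(\cdot\mid x')$. The denominator is thus $p(m^L\mid x')$. After $m^R$ is integrated out, (5) becomes (1) with mediator $M^L$. ∎

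### 3.4 Ambiguous instances

If the rewriting stops without meeting a mark, we construct one distribution that either thread can generate. Consider symmetric matrices $\Sigma=\Sigma(\delta)$, for $\delta>0$, with one block of coordinates for each symbol and a single coordinate for each of $C$ and $M$. Write $\sigma=\Sigma_{CM}$.

**Definition 5 (Fitting a side).** The family $\Sigma$ *fits side $s$* if:

1. its diagonal blocks are identities, its blocks between distinct unlinked symbols vanish, and $\Sigma\to I$ as $\delta\to0$;
2. $\Sigma_{uw}=\Sigma_{uv}\Sigma_{vw}$ for every triangle $(u,v,w)$ of side $s$;
3. when $s=L$, all off-diagonal blocks at marked symbols vanish.

Let $\xi\sim\mathcal N(0,\Sigma)$ and $X,\eta\sim\mathcal N(0,1)$ be independent. Let $P_\Sigma$ be the law of $(X,(V_v)_v,Y)$, where

$$
V_C=\xi_C+X,\qquad V_M=\xi_M+\sigma X,\qquad V_v=\xi_v\ \text{ otherwise},\qquad Y=V_M+\eta .
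$$

**Lemma 3 (Gaussian realization).** *Let $\Sigma$ fit side $s$, and let $\delta$ be small. Then $\mathcal G$ has a linear Gaussian model in which $X$, thread $s$ and $Y$ have law $P_\Sigma$, while the other thread is independent standard normal noise of the same dimensions. In this model, $E[Y\mid do(x)]$ is $\sigma x$ if $s=L$ and $0$ if $s=R$.*

*Proof.* See Appendix B.2. ∎

**Lemma 4 (Covariance of a finite orbit).** *If the orbit is finite, there is a family $\Sigma$ with $\sigma>0$ that satisfies conditions 1 and 2 of Definition 5 for both sides. Its off-diagonal blocks vanish at every symbol that does not occur in the orbit.*

*Proof.* See Appendix B.3. ∎

**Proposition 2 (Ambiguity).** *If the orbit is finite and contains no marked symbol, then every grouping whose super-nodes are unions of pairs is ambiguous.*

*Proof.* The family of Lemma 4 fits both sides. The two models of Lemma 3 have the same law after each $v^L$ is exchanged with $v^R$. Their effects differ because $\sigma>0$. ∎

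## 4 No algorithm decides reducibility

Propositions 1 and 2 tie reducibility to the fate of the orbit. The next lemma shows that an orbit can follow any computation.

**Lemma 5 (Simulation).** *There is a constant $\Delta$ with the following property. From an input of $\mathcal U$ one can compute a stack system in which each symbol is linked to at most $\Delta$ others, and:*

1. *if $\mathcal U$ accepts, some word of the orbit contains a marked symbol;*
2. *if $\mathcal U$ rejects, the orbit is finite and contains no marked symbol.*

*Proof.* See Appendix B.4. ∎

The degree bound lets us merge distant pairs. Measure distance along links, ignoring their direction. Call a colouring of the symbols *spread* if symbols of the same colour are at distance at least 7, and $C$ and $M$ each have a colour of their own. Its *colour grouping* merges all pairs of the same colour. Greedy colouring gives a spread colouring with at most $k_0=\Delta^7+2$ colours.

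**Lemma 6 (Merging distant pairs).** *Proposition 1 holds for the colour grouping of a spread colouring.*

*Proof.* A parent is at distance 1 from its child, and a bidirected edge within a thread spans distance at most 3. Given $X$, symbols at distance at least 6 therefore depend on disjoint sets of independent exogenous variables.

If $u$ and $v$ are linked, the other pairs of the colour of $u$ are thus jointly independent of the pairs $u$ and $v$ given $X$. So the density of the pair $v$ given $X$ and the whole colour class of $u$ is its density given $X$ and the pair $u$. Evaluating (4) from $M$ backwards shows that $F_\omega$ is the same for both groupings. ∎

*Proof of Theorem 1.* Apply Definition 4 to the system of Lemma 5. Use the pair grouping for (a) and a colour grouping for (b). If $\mathcal U$ accepts, the instance is reducible by Proposition 1 and Lemma 6. If $\mathcal U$ rejects, it is ambiguous by Proposition 2. A decidable set separating these instances would separate the accepted from the rejected inputs. ∎

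*Proof of Theorem 2.* See Appendix B.5. ∎

*Proof of Theorem 3.* We extend the graph of Theorem 1(b) so that only one grouping has a chance of being reducible. For each colour $j\le k_0$, add an *anchor* $A_j$, two causes $K_j,X_j$, and an effect $Y_j$. Let $\boldsymbol S_j$ consist of $A_j$ and the variables of colour $j$. Add the edges

- $K_j\to X_j\to Y_j$ and $K_j\leftrightarrow Y_j$;
- $v\to K_j$ and $v\to X_j$, for every $v\in\boldsymbol S_j$;
- $A_i\leftrightarrow K_j$, $A_i\leftrightarrow X_j$ and $A_i\leftrightarrow Y_j$, for every $i\ne j$.

Under an intervention on all causes, the effects are independent, with joint density $p(y\mid do(x))\prod_jp(y_j\mid do(x_j))$. The exogenous variables of $X_j$ are independent of $K_j$, $\boldsymbol S_j$ and the exogenous variables of $Y_j$ taken together. Hence

$$
p(y_j\mid do(x_j))=\int p(y_j\mid x_j,k_j,\boldsymbol s_j)\,p(k_j,\boldsymbol s_j)\,dk_j\,d\boldsymbol s_j .
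$$

Together with (1), this shows that the joint effect is identifiable.

*Suppose that $\mathcal U$ accepts.* The anchors are independent of one another and of the old variables, so they do not change the value of (5). The grouping $(\boldsymbol S_1,\dots,\boldsymbol S_{k_0})$ is therefore reducible.

*Suppose that $\mathcal U$ rejects.* We first show that a grouping is ambiguous if it omits some $v\in\boldsymbol S_j$, or merges it with an anchor $A_i$ with $i\ne j$. In the two models below, all variables not mentioned are independent standard normals.

In the first model, $v$ is standard normal and

$$
K_j=\delta v+\varepsilon_1,\qquad X_j=\delta v+\varepsilon_2,\qquad Y_j=\varepsilon_3 .
$$

The errors have unit variance, and their only non-zero covariance is $\mathrm{cov}(\varepsilon_1,\varepsilon_3)=\delta$. Here $X_j$ has no effect on $Y_j$.

In the second model, give $(A_i,K_j,X_j,Y_j)$ the law that $(v,K_j,X_j,Y_j)$ had in the first. Let $\rho$ be the residual of $X_j$ regressed on $K_j$, and put $\beta=\mathrm{cov}(Y_j,\rho)/\mathrm{var}(\rho)$. Then $\beta\neq0$, since $\mathrm{cov}(Y_j,\rho)=-\delta^3/(1+\delta^2)$. Take $A_i$, $K_j$, $\rho$ and $Y_j-\beta X_j$ as the four errors. The error $\rho$ is uncorrelated with the second and the fourth, and every other pair has a bidirected edge. By (3), this is a model for small $\delta$, and the effect of $X_j$ in it has slope $\beta$.

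The two laws differ by exchanging $v$ and $A_i$, which settles the merged case. If $v$ is omitted, replace $A_i$ in the second model by independent noise. The two laws on the nodes are then equal.

So consider a grouping with at most $k_0$ super-nodes that is not ambiguous. It has exactly one anchor in each super-node, and it places every $v\in\boldsymbol S_j$ with $A_j$. It is therefore $(\boldsymbol S_1,\dots,\boldsymbol S_{k_0})$. But this grouping is ambiguous by Proposition 2, with all new variables taken to be independent noise. Inseparability follows as in Theorem 1. ∎

## 5 Conclusion

Complete criteria for the back-door, front-door and napkin formulas cannot be extended to a criterion for reducibility itself. Whether an effect can be written in given super-nodes is undecidable for pairs, and also for a bounded number of super-nodes. The least number of super-nodes is uncomputable. A terminating and complete procedure must therefore restrict the formula, the class of graphs or the knowledge used about the inside of the super-nodes.

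Three questions remain open. Our constant $k_0$ is large, and we do not know the smallest one. Theorem 3 uses several causes and effects. Our ambiguous models have vector-valued Gaussian variables, so the theorems do not cover the variant in which a formula need only hold for finite-valued variables.

## Appendix A: The front-door criterion

A variable $M$ satisfies the *front-door criterion* relative to $(X,Y)$ if:

1. it lies on every directed path from $X$ to $Y$;
2. every back-door path from $X$ to $M$ is blocked by the empty set;
3. every back-door path from $M$ to $Y$ is blocked by $X$.

Pearl (1995, Theorem 2) proves that, for positive $p$, these conditions give

$$
p(y\mid do(x))=\int p(m\mid x)\,p(y\mid x',m)\,p(x')\,dm\,dx',
$$

which is (1).

## Appendix B: Proofs

### B.1 Proof for Lemma 2: Independences

A model of a subgraph is a model of the full graph, so we may ignore the deletions at marked symbols.

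The variable $X$ has no parent, and the only exogenous variable it shares with a thread is that of $X\leftrightarrow M^R$. Given $X=x$, the exogenous variables of the threads remain mutually independent. The threads are then independent models of $\mathcal H^L$ and $\mathcal H^R$.

The only parent of $M^L$ is $C^L$, and $M^L$ shares no exogenous variable with $C^L$ or $X$. This gives $M^L\perp X\mid C^L$.

Now work in $\mathcal H^s$ given $X$. Take an ordinary triangle of side $s$ with base $a$, middle $b$ and tip $c$. The vertices $a$, $b$ and the other parents of $c$ have no parents. By S2, those other parents differ from $a$ and have no bidirected edge to $a$ or $b$. By E1 and E2, $c$ has no such edge either. So $c$ is a function of $b$ and of exogenous variables that are jointly independent of $(a,b)$. Hence $a\perp c\mid b$.

For the initial triangle, $M$ is a function of $Z$ and of the exogenous variables attached to $M$. By E1 and E3, these are independent of $(Z,C)$. Hence $C\perp M\mid Z$. ∎

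### B.2 Proof for Lemma 3: Gaussian realization

Let $\varepsilon_v$ be the residual of $\xi_v$ regressed on its parents in $\mathcal H^s$, before the deletions. We check that residuals of vertices not joined by a bidirected edge are uncorrelated.

- If the sets $\{u\}\cup\mathrm{pa}(u)$ and $\{v\}\cup\mathrm{pa}(v)$ are disjoint and unlinked, this follows from condition 1.
- For E1, a residual is uncorrelated with its regressors, and each parent equals its own residual.
- For E2, let the base, middle and tip be $a,b,c$. By S2, the other parents of $c$ are uncorrelated with $\xi_a$ and $\xi_b$. The coefficient of $\xi_b$ in the regression is therefore $\Sigma_{cb}$, and $\mathrm{cov}(\varepsilon_c,\varepsilon_a)=\Sigma_{ca}-\Sigma_{cb}\Sigma_{ba}=0$.
- For E3, $\varepsilon_M=\xi_M-\Sigma_{MZ}\xi_Z$ is uncorrelated with $\xi_C$ by condition 2, and with the parents of $C$ by S1 and S3. It is thus uncorrelated with $\varepsilon_C$ as well.

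If $s=L$, condition 3 makes all coefficients and residual covariances at marked symbols vanish, so the deleted edges are not used. The residual covariance tends to $I$ as $\delta\to0$, so (3) applies.

It remains to add $X$. In $\mathcal H^L$, the vertex $C$ has no parent, its only child is $M$, and $M$ has no child. The equations

$$
V_C=X+\varepsilon_C,\qquad V_M=\sigma V_C+\varepsilon_M
$$

give the law $P_\Sigma$, with $E[Y\mid do(x)]=\sigma x$.

In $\mathcal H^R$, neither $C$ nor $M$ has a child. Add the term $X$ to the equation of $C$, and replace the error of $M$ by $\varepsilon_M+\sigma X$. The only new error covariance lies on the edge $X\leftrightarrow M^R$, and (3) still applies. The law is again $P_\Sigma$. Since $M^R$ is not a descendant of $X$, we have $E[Y\mid do(x)]=0$. ∎

### B.3 Proof for Lemma 4: Covariance of a finite orbit

Call two directed walks starting at $C$ *equivalent* if moves transform one into the other. Call a walk *live* if it is an initial part of a word in the orbit. There are finitely many live walks. Equivalence preserves both the last symbol and liveness.

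The coordinates of a symbol $v$ are the equivalence classes of live walks ending at $v$. The symbols $C$ and $M$ have one coordinate each. Let $h(\alpha)$ be the greatest length of a walk in the class $\alpha$.

Take a link from $u$ to $v$ and a coordinate $\alpha$ of $u$. Appending $v$ gives a well-defined class $\alpha v$. If it is live, set

$$
\Sigma_{uv}(\alpha,\alpha v)=\delta^{\,h(\alpha v)-h(\alpha)} .
$$

All other entries of $\Sigma_{uv}$ are zero, and $\Sigma_{vu}=\Sigma_{uv}^\top$. This is consistent by S1. Diagonal blocks are identities, and all remaining blocks are zero. Every exponent is at least 1, so condition 1 holds. Also $\sigma>0$.

Let $(u,v,w)$ be a triangle. For each coordinate $\alpha$ of $u$ we have $\alpha vw=\alpha w$. If this class is live, so is $\alpha v$, and the two exponents add up to $h(\alpha w)-h(\alpha)$. If it is not live, row $\alpha$ vanishes in both $\Sigma_{uw}$ and $\Sigma_{uv}\Sigma_{vw}$. This proves condition 2.

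Finally, give each symbol that has no coordinate a single coordinate uncorrelated with all others. ∎

### B.4 Proof for Lemma 5: Simulation

**Step 1: A reversible array.** Let the input have length $n$. Extend $\mathcal U$ so that its first $n$ steps write the input on a blank two-way tape, using one extra state and a transition rule that depends on the step number. From step $n+1$ on, the rule is fixed. We may assume that the head moves at every step and keeps its state forever after accepting or rejecting. We may also assume that neither happens at step 1.

Place a gate at each $(t,i)$ with $t\in\mathbb Z$ and $i\ge1$. It performs step $i$ at tape cell $t-2i+1$. For $d=1,2,3,4$, a wire runs from $(t,i)$ to $(t+d,i+1)$. These wires carry, respectively, a head moving left, a tape symbol, a head moving right, and a record. Any wire may be blank. All inputs to the gates $(t,1)$ are blank, except that $(1,1)$ receives the head in its initial state.

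A gate that receives no head passes its inputs on unchanged. A gate that receives one head and a blank record performs the transition and writes its three other inputs on the record wire. This partial map is injective, so it extends to a permutation $\pi_i$. We use the same permutation for all $i>n$. Records move two cells per step and the head moves one, so the head never meets a record. The array thus simulates the machine.

Let the *cell* $g^t_i$ list the contents of the ten wires from $(t',i)$ to $(t'+d,i+1)$ with $t'\le t<t'+d$. Let $g^t_0$ be blank. Cells range over a finite set independent of the input, and $g^t_i$ is blank for $i>t$. For $t,i\geq1$,

$$
g^{t+1}_i=\varphi_i(g^t_{i-1},g^t_i),\qquad g^t_i=\psi_i(g^{t+1}_i,g^{t+1}_{i+1}). \tag{6}
$$

The map $\varphi_i$ applies $\pi_i$ to the wires entering $(t+1,i)$ and copies the wires still in transit. The map $\psi_i$ applies $\pi_{i+1}^{-1}$ to the wires leaving $(t+1,i+1)$ and copies the rest. Neither map depends on $i$ when $i>n$.

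**Step 2: A schedule of moves.** Introduce left *sites* $\ell(t,i)$ and right sites $r(t,i)$ for $1\le i\le t$. Put $\ell(t,0)=C$, $r(0,0)=M$ and $r(1,1)=Z$. Starting from $(C,M)$, round $t=1,2,\dots$ consists of two sweeps:

- for $i=t,\dots,1$, push $r(t,i)$ and then, if $i>1$, pop $\ell(t-1,i-1)$;
- for $i=1,\dots,t$, push $\ell(t,i)$ and then, if $i<t$, pop $r(t,i)$.

The moves alternate between right and left. They use the following triples.

| Kind | Middle | Base | Tip |
|---|---|---|---|
| 1 | $r(t,i)$ | $r(t,i+1)$ if $i<t$; $r(t-1,t-1)$ if $i=t$ | $\ell(t-1,i-1)$ |
| 2 | $\ell(t,i)$ | $\ell(t,i-1)$ | $r(t+1,i+1)$ |
| 3 | $\ell(t,i)$ | $\ell(t,i-1)$ | $r(t,i)$ |
| 4 | $r(t,i)$, $i<t$ | $r(t,i+1)$ | $\ell(t,i)$ |

**Step 3: Finitely many symbols.** Put two positions $i,i'$ in the same *class* if they are equal, or if both exceed $n+1$ and $i\equiv i'\pmod 4$. The class of $i$ determines $i\bmod4$, the class of $i+1$, and the maps $\varphi_{i-1},\varphi_i,\psi_i,\psi_{i+1}$ wherever they are defined.

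The *type* of a site consists of its side, the parity of $t$, the class of $i$, and a flag that is set exactly for the sites $r(t,t)$. A *window* is a triple of cells. The *true window* of $\ell(t,i)$ and of $r(t,i)$ is $(g^t_{i-1},g^t_i,g^t_{i+1})$. A symbol other than $C$ and $M$ is a type together with a window. The symbol $Z$ always has its true window.

Obtain a triangle from any triple in the table by replacing each site other than $C,M,Z$ by its type and any window, subject to three rules.

- **W1:** The first entry of a window is blank if $i=1$. The last entry is blank if the site is flagged.
- **W2:** If the base and middle are sites with the same $t$, other than $C$, their windows agree on the two common positions.
- **W3:** In kinds 3 and 4, the middle has the same window as the tip. In kind 1 with tip other than $C$, its first two entries are computed from the tip's window by $\varphi_{i-1}$ and $\varphi_i$. In kind 2, its last two entries are computed from the tip's window by $\psi_i$ and $\psi_{i+1}$.

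By periodicity, the set of triangles is finite and computable. By (6), the true windows obey the rules, so the schedule is a sequence of legal moves.

Linked symbols come from sites whose positions differ by at most 2, where $C$ and $M$ have position 0. Each class has one successor, at most two predecessors and boundedly many symbols. This gives the constant $\Delta$.

**Step 4: The axioms.** Apart from the link from $Z$ to $M$, a link within one side is of one of two sorts.

- A *row link* raises the position by 1. It starts at $C$, or it starts at an unflagged symbol and preserves the parity of $t$.
- A *diagonal link* lowers the position by 1 and joins flagged symbols of opposite parity.

All other links go from left to right, so S1 holds. Linked symbols on the same side have positions differing by $\pm1$ modulo 4. The feeders of $C$ are unflagged and have position 1, while $Z$ is flagged and has position 1. This gives S3.

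For S2, take an ordinary triangle with base $a$, middle $b$ and tip $c$, and let $b'$ feed $c$.

First suppose that $b$ and $b'$ feed $c$ through triangles of different kinds. By the table, they have opposite parities and at most one is flagged, so they are not linked. Their positions differ by $\pm1$ modulo 4. The positions of $a$ and $b'$ then differ by an even number, so these are not linked either.

Now suppose that the kinds agree. Then $b$ and $b'$ have the same position modulo 4 and are not linked. We show that if $b'$ is linked to $a$, then $b'=b$.

- *Parity and flag.* If $c\ne C$, the tip determines the parity. The link between $b'$ and $a$ then has the same sort and direction as that between $b$ and $a$, which determines the flag. If $c=C$, both symbols are unflagged. Both links are then row links, so $a$ determines the parity.
- *Class.* On the left, it is the successor of the class of $a$. On the right, it is the class of $c$ or its successor, according to the kind.
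- *Window.* In kinds 3 and 4, it equals that of $c$. In kind 2, $c$ determines the last two entries, and the first comes from $a$ or is blank. In kind 1 with $c\neq C$, $c$ determines the first two entries, and the last comes from $a$ or is blank. If $c=C$, the first entry is blank and $a$ determines the others.

This proves S2. By Lemma 1, the orbit is exactly the schedule with its true windows.

**Step 5: Acceptance and rejection.** Delete every symbol whose window shows the rejecting state, together with its triangles. The axioms survive this deletion. Mark every remaining symbol whose window shows the accepting state.

Every non-blank cell occurs in a true window. If $\mathcal U$ accepts, no true window is deleted, and the orbit reaches a marked symbol. If $\mathcal U$ rejects, no true window is marked, and the orbit ends just before the first deleted symbol would be pushed. ∎

### B.5 Proof for Theorem 2: No finite catalogue

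Repeat Steps 2–4 of Appendix B.4 with no windows, and with every position in a class of its own. This gives a countable system of bounded degree satisfying S1–S3. Fix a spread colouring of it with $k$ colours.

For $n\ge2$, keep only the symbols and triangles whose positions are all at most $n$, and mark the symbols at position $n$. Let $\mathcal G_n$ be the resulting graph, with its colour grouping. For large $n$, all $k$ colours occur. The orbit consists of the first $n$ rounds. It is finite and contains a marked symbol, so $\mathcal G_n$ is reducible by Lemma 6.

Let $\Sigma$ be the family that Lemma 4 gives for this orbit. It fits side $R$ of $\mathcal G_n$.

For $n'>n$, extend $\Sigma$ by uncorrelated coordinates at the new symbols. The extension fits side $L$ of $\mathcal G_{n'}$. Indeed, the marked symbols of $\mathcal G_{n'}$ are new. In a triangle of kind 2 or 3, the tip has the largest position. So every new left triangle has a new tip, and condition 2 reads $0=0$ for it.

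Lemma 3 now gives a model of $\mathcal G_n$ with interventional mean $0$, and a model of $\mathcal G_{n'}$ with interventional mean $\sigma x$. Pad variables with independent coordinates so that corresponding super-nodes have equal dimension. The two laws then coincide after permuting coordinates inside super-nodes. Any formula takes the same value on both, so it cannot be valid for both instances. ∎
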